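\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\ii}{\boldsymbol{i}}
\newcommand{\II}{\boldsymbol{I}}
\newcommand{\KK}{\boldsymbol{K}}
\newcommand{\pp}{\boldsymbol{p}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\ww}{\boldsymbol{w}}
\newcommand{\tth}{\boldsymbol{\theta}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\BBB}{\mathcal{B}}
\newcommand{\EEE}{\mathcal{E}}
\newcommand{\HHH}{\mathcal{H}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}

\title{Maximum entropy, $\Sigma$-countermonotonicity and the strongly Rayleigh property: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
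\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Cossette, Marceau, Mutti and Semeraro: among the $\Sigma$-countermonotonic Bernoulli distributions with given means in $(0,1)$, the one with maximum entropy is a conditional Bernoulli distribution and is strongly Rayleigh. One rounding inequality produces its parameters, and one polynomial identity shows that its generating function is stable. Both apply whether or not the means add up to an integer. No result on exponential families, polytopes or zeros of polynomials is used. We also prove directly that $\Sigma$-countermonotonic Bernoulli distributions are minimal for the supermodular order.
\end{abstract}

\noindent\textbf{MSC2020 subject classification}: Primary 60E05, 60E15; secondary 62H05.

\section{Introduction}

Negatively dependent Bernoulli variables arise in probability and combinatorics (e.g.\ \cite{BBL}, \cite{Pemantle}), in survey sampling (e.g.\ \cite{BJ}, \cite{CDL}) and in credit risk \cite{BRVY}. There are two quite different ways to ask that such dependence be strong. The strongly Rayleigh property of \cite{BBL} restricts the zeros of the probability generating function, and it implies negative association. The $\Sigma$-countermonotonicity of \cite{PW} asks complementary partial sums to move in opposite directions. The authors of \cite{CMMS} show that neither property implies the other, and that the two can nevertheless be achieved together.

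To be precise, fix $\pp=(p_1,\dots,p_d)\in(0,1)^d$, write $p_\bullet=p_1+\dots+p_d$, and denote by $\BBB_d^\Sigma(\pp)$ the class of $\Sigma$-countermonotonic distributions on $\{0,1\}^d$ with mean $\pp$. The main theorem of \cite{CMMS}, their Theorem 4.2, says that the entropy has a maximizer in $\BBB_d^\Sigma(\pp)$ that is a conditional Bernoulli distribution and is strongly Rayleigh. The proof in \cite{CMMS} rests on three outside results. The parameters come from Theorem 1 of \cite{CDL} when $p_\bullet$ is an integer, and from the mean value parametrization of exponential families, Theorem 3.6 of \cite{Brown}, when it is not. The strongly Rayleigh property comes from the truncation result in Corollary 4.18 of \cite{BBL}. A remark in \cite{CMMS} obtains it also from the stability of the elementary symmetric polynomials, which is quoted as known.

The shortest route that we can assemble from the literature has three stages. A phantom unit makes $p_\bullet$ an integer, as in \cite{GQTM}. Next, one shows that the mean vector lies in the relative interior of the convex hull of the admissible points, deduces that the maximizer has full support, and applies the Karush--Kuhn--Tucker conditions; see e.g.\ Section 2 of \cite{AHM}. Last, one proves that the elementary symmetric polynomials are stable, usually by the Gauss--Lucas or the Grace--Walsh--Szeg\H{o} theorem; see \cite{COSW} and \cite{Wagner}.

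Our main contribution is a more direct proof of the full statement, Theorem~\ref{thm:main} below. The single inequality \eqref{eq:round}, obtained by sorting $d$ numbers, takes the place of the first two stages. It requires no extra coordinate, no description of a convex hull, no full support argument and no multipliers. We do not even need to know in advance that $\BBB_d^\Sigma(\pp)$ is nonempty. The single identity \eqref{eq:identity} takes the place of the third stage. It is checked by one multiplication, and it involves neither roots nor division. From analysis we use only that bounded sequences have limit points, that the gradient vanishes at a minimum, and that $\ln x\le x-1$.

Both steps are elementary forms of classical ideas, and we do not claim the statements of our lemmas as new. Minimizing a partition function is the usual dual of maximizing entropy; see \cite{Brown}, and Section 5.3 of \cite{GL} for related results on attainment of the minimum. Centering at the $k$th largest coordinate is a familiar device for linear optimization over $k$-subsets. Identity \eqref{eq:identity} is the recursion for ratios of elementary symmetric polynomials that goes back to \cite{ML}, multiplied by the squared modulus of the denominator. For the connection of that recursion with stability, see equation (2.1) of \cite{Branden} and the related construction in Section 9.1 of \cite{COSW}.

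As a complement, we recover the minimality properties of $\BBB_d^\Sigma(\pp)$ in Theorems 4.1 and 5.1 of \cite{CMMS}. For the supermodular order, an explicit test function replaces the theory of transfers of \cite{Muller}.

Sections~\ref{sec:neg} and~\ref{sec:ext} contain the definitions. The whole proof of the main theorem is in Section~\ref{sec:main}, and Section~\ref{sec:order} deals with minimality.

\section{Negative dependence}\label{sec:neg}

Throughout, $d\ge1$ and $\pp\in(0,1)^d$. The Fr\'echet class $\BBB_d(\pp)$ consists of the probability mass functions (pmfs) on $\{0,1\}^d$ with mean $\pp$, and $\II\in\BBB_d(\pp)$ means that the pmf of the random vector $\II$ lies in it. As in \cite{CMMS}, a subscript $\bullet$ stands for the sum of the coordinates of a vector. We write $\HHH=\{z\in\mathbb{C}:\Im(z)>0\}$ and $\zz^{\ii}=\prod_j z_j^{i_j}$.

\begin{definition}[\cite{BBL}]
A pmf $f$ on $\{0,1\}^d$ is strongly Rayleigh if its probability generating function (pgf) $\PPP(\zz)=\sum_{\ii}f(\ii)\zz^{\ii}$ is stable, that is, has no zero in $\HHH^d$.
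\end{definition}

For $0\le k\le d$, the $k$th level of the cube and the $k$th elementary symmetric polynomial are
\begin{equation*}
\AAA_{d,k}=\{\ii\in\{0,1\}^d:i_\bullet=k\},
\qquad
\EEE_{d,k}(\zz)=\sum_{\ii\in\AAA_{d,k}}\zz^{\ii}.
\end{equation*}
In particular, $\EEE_{d,0}=1$.

\section{Extremal negative dependence}\label{sec:ext}

For Bernoulli vectors, the notion introduced in \cite{PW} reads as follows.

\begin{definition}\label{def:ctm}
A vector $\II\in\BBB_d(\pp)$ is $\Sigma$-countermonotonic, written $\II\in\BBB_d^\Sigma(\pp)$, if
\begin{equation}\label{eq:ctm}
\bigg(\sum_{j\in\Lambda}(i_j-i'_j)\bigg)\bigg(\sum_{j\notin\Lambda}(i_j-i'_j)\bigg)\le0
\end{equation}
for all $\Lambda\subseteq\{1,\dots,d\}$ and all points $\ii,\ii'$ of its support.
\end{definition}

The relevant part of the cube is
\begin{equation*}
\AAA^*=\AAA_{d,\lfloor p_\bullet\rfloor}\cup\AAA_{d,\lceil p_\bullet\rceil},
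\end{equation*}
which is one level if $p_\bullet$ is an integer and two consecutive levels otherwise. Notice that $1\le\lceil p_\bullet\rceil\le d$.

\section{Main results}\label{sec:main}

\subsection{The support of a $\Sigma$-countermonotonic vector}

The following characterization is contained in Theorem 4.1 of \cite{CMMS}, and the choice of $h$ in the proof is taken from there.

\begin{lemma}\label{lem:support}
A vector $\II\in\BBB_d(\pp)$ is $\Sigma$-countermonotonic if and only if its support is contained in $\AAA^*$.
\end{lemma}

\begin{proof}
If \eqref{eq:ctm} fails, its two factors are nonzero integers of the same sign, so $|i_\bullet-i'_\bullet|\ge2$. Conversely, if $i_\bullet-i'_\bullet\ge2$, pick $h$ with $i_h=1$ and $i'_h=0$; then \eqref{eq:ctm} fails for $\Lambda=\{h\}$. Hence $\II$ is $\Sigma$-countermonotonic exactly when $I_\bullet$ takes one value or two consecutive values. As $E[I_\bullet]=p_\bullet$, these values can only be $\lfloor p_\bullet\rfloor$ and $\lceil p_\bullet\rceil$.
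\end{proof}

\subsection{Maximum entropy and the strongly Rayleigh property}

The entropy of a pmf $f$ is $H(f)=-\sum_{\ii}f(\ii)\ln f(\ii)$, with $0\ln0=0$.

\begin{definition}
Let $\KK$ have independent Bernoulli components with means $\pi_1,\dots,\pi_d\in(0,1)$. The law of $\KK$ given $K_\bullet=m$, and its law given $K_\bullet\in\{m,m+1\}$, are called conditional Bernoulli distributions.
\end{definition}

We need two lemmas. The first one provides the parameters.

\begin{lemma}\label{lem:min}
The function $Z(\tth)=\sum_{\ii\in\AAA^*}e^{\tth\cdot(\ii-\pp)}$ attains its minimum on $\RR^d$.
\end{lemma}

\begin{proof}
Let $\delta=\min_j\min(p_j,1-p_j)>0$, and let $\varepsilon\ge0$ be the distance from $p_\bullet$ to the nearest integer. Given $\tth$, list its coordinates from largest to smallest, breaking ties arbitrarily, and let $t$ be the value in position $\lceil p_\bullet\rceil$. Let $\ii\in\AAA^*$ be the indicator of the first $\lceil p_\bullet\rceil$ coordinates in the list if $t\ge0$, and of the first $\lfloor p_\bullet\rfloor$ if $t<0$. Then $\theta_j\ge t$ where $i_j=1$, $\theta_j\le t$ where $i_j=0$, and $t(i_\bullet-p_\bullet)\ge0$. Keeping only the term of $Z$ indexed by $\ii$, we get
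\begin{equation}\label{eq:round}
\ln Z(\tth)\;\ge\;\sum_{j=1}^d(\theta_j-t)(i_j-p_j)+t(i_\bullet-p_\bullet)
\;\ge\;\delta\sum_{j=1}^d|\theta_j-t|+\varepsilon|t|.
\end{equation}
Take a sequence along which $Z$ tends to its infimum. If $\varepsilon=0$, every point of $\AAA^*$ has sum $p_\bullet$, so subtracting $t$ from all coordinates does not change $Z$, and we may assume $t=0$ along the sequence. Whether $\varepsilon=0$ or $\varepsilon>0$, \eqref{eq:round} now shows that the sequence is bounded. Any of its limit points minimizes $Z$.
\end{proof}

The second lemma provides stability.

\begin{lemma}\label{lem:stable}
If $1\le k\le d$ and $\zz\in\HHH^d$, then $\EEE_{d,k}(\zz)\,\overline{\EEE_{d,k-1}(\zz)}\in\HHH$.
\end{lemma}

\begin{proof}
We use induction on $k$, for all $d\ge k$ at once. For $k=1$ the product is $z_1+\dots+z_d\in\HHH$. For $k\ge2$, let $u_j$ and $v_j$ be the values of $\EEE_{d-1,k-1}$ and $\EEE_{d-1,k-2}$ at $\zz$ with its $j$th coordinate deleted. Counting monomials gives $k\,\EEE_{d,k}(\zz)=\sum_jz_ju_j$, and $\EEE_{d,k-1}(\zz)=u_j+z_jv_j$ for every $j$. Therefore
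\begin{equation}\label{eq:identity}
k\,\EEE_{d,k}(\zz)\,\overline{\EEE_{d,k-1}(\zz)}
=\sum_{j=1}^dz_ju_j\,\overline{(u_j+z_jv_j)}
=\sum_{j=1}^d\Big(|u_j|^2\,z_j+|z_j|^2\,u_j\overline{v_j}\Big).
\end{equation}
Here $z_j\in\HHH$ by assumption, $u_j\overline{v_j}\in\HHH$ by induction, and $|z_j|^2>0$. So the sum lies in $\HHH$.
\end{proof}

We can now prove Theorem 4.2 of \cite{CMMS}, together with the uniqueness of the maximizer.

\begin{theorem}\label{thm:main}
Let $\pp\in(0,1)^d$. The class $\BBB_d^\Sigma(\pp)$ contains exactly one pmf $f^H$ of maximum entropy. This pmf is a conditional Bernoulli distribution and is strongly Rayleigh.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:min}, we can choose $\tth$ minimizing $Z$. Define a pmf by
\begin{equation}\label{eq:fH}
f^H(\ii)=\frac{e^{\tth\cdot(\ii-\pp)}}{Z(\tth)}\quad\text{for }\ii\in\AAA^*,
\qquad f^H(\ii)=0\quad\text{otherwise}.
\end{equation}
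The equation $\nabla Z(\tth)=\boldsymbol{0}$ says that $f^H$ has mean $\pp$, so $f^H\in\BBB_d^\Sigma(\pp)$ by Lemma~\ref{lem:support}. If $\KK$ has independent Bernoulli components with means $\pi_j=e^{\theta_j}/(1+e^{\theta_j})$, then $\mathbb{P}(\KK=\ii)$ is proportional to $e^{\tth\cdot\ii}$. Thus $f^H$ is the law of $\KK$ given $\KK\in\AAA^*$, a conditional Bernoulli distribution.

Any $f\in\BBB_d^\Sigma(\pp)$ has mean $\pp$ and support in $\AAA^*$. With sums taken over the support of $f$, \eqref{eq:fH} gives $-\sum f(\ii)\ln f^H(\ii)=\ln Z(\tth)$. In particular $H(f^H)=\ln Z(\tth)$, and
\begin{equation*}
H(f)-H(f^H)=\sum f(\ii)\ln\frac{f^H(\ii)}{f(\ii)}\le\sum\big(f^H(\ii)-f(\ii)\big)\le0.
\end{equation*}
This is Gibbs' inequality. Since $\ln x<x-1$ for $x\ne1$, equality forces $f^H=f$ on the support of $f$, and hence everywhere.

Finally, let $\zz\in\HHH^d$, $w_j=e^{\theta_j}z_j\in\HHH$ and $k=\lceil p_\bullet\rceil$. The pgf of $f^H$ at $\zz$ is a positive multiple of $\EEE_{d,k}(\ww)+c\,\EEE_{d,k-1}(\ww)$, where $c=0$ if $p_\bullet$ is an integer and $c=1$ otherwise. By Lemma~\ref{lem:stable},
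\begin{equation*}
\Im\Big(\big(\EEE_{d,k}(\ww)+c\,\EEE_{d,k-1}(\ww)\big)\,\overline{\EEE_{d,k-1}(\ww)}\Big)
=\Im\Big(\EEE_{d,k}(\ww)\,\overline{\EEE_{d,k-1}(\ww)}\Big)>0,
\end{equation*}
so the pgf does not vanish at $\zz$.
\end{proof}

\begin{remark}\label{rem:unique}
The entropy computation applies to every pmf of the form \eqref{eq:fH} that has mean $\pp$, so every such pmf equals $f^H$. The uniqueness of the parameters noted in \cite{CMMS} follows. If $p_\bullet$ is not an integer, $e^{\theta_j}$ is the ratio of the masses of two points of $\AAA^*$ that differ only in coordinate $j$. If $p_\bullet$ is an integer, $e^{\theta_j-\theta_h}$ is the ratio of the masses of two points of $\AAA^*$ that differ only in coordinates $j$ and $h$, so the odds $\pi_j/(1-\pi_j)$ are determined up to a common factor.
\end{remark}

\begin{example}
Let $\pp=(\tfrac{6}{17},\tfrac{10}{17},\tfrac{12}{17})$, so that $\AAA^*=\AAA_{3,1}\cup\AAA_{3,2}$. The odds $(1,2,3)$ give the pgf
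\begin{equation*}
\PPP(\zz)=\tfrac{1}{17}(z_1+2z_2+3z_3+2z_1z_2+3z_1z_3+6z_2z_3).
\end{equation*}
The corresponding pmf has mean $\pp$, so it is $f^H$ by Remark~\ref{rem:unique}. With $\ww=(z_1,2z_2,3z_3)$, identity \eqref{eq:identity} gives
\begin{equation*}
34\,\Im\big(\PPP(\zz)\,\overline{w_\bullet}\big)
=\sum_{j=1}^3\Big(|w_\bullet-w_j|^2\,\Im(w_j)+|w_j|^2\,\Im(w_\bullet-w_j)\Big),
\end{equation*}
and every term on the right is positive on $\HHH^3$.
\end{example}

\section{Dependence ordering and the class $\BBB_d^\Sigma(\pp)$}\label{sec:order}

This section is not needed for Theorem~\ref{thm:main}. We call $\II\in\BBB_d(\pp)$ $\Sigma_{cx}$-smallest if it minimizes $E[\phi(I_\bullet)]$ over $\BBB_d(\pp)$ for every convex $\phi\colon\RR\to\RR$. A function $\phi$ on $\{0,1\}^d$ is supermodular if
\begin{equation*}
\Delta\phi(\ii,\ii'):=\phi(\ii\wedge\ii')+\phi(\ii\vee\ii')-\phi(\ii)-\phi(\ii')\ge0
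\end{equation*}
for all $\ii,\ii'$, where minima and maxima are taken coordinatewise. We write $g\preceq_{sm}f$ if $E_g[\phi]\le E_f[\phi]$ for all supermodular $\phi$.

\begin{proposition}\label{prop:order}
Let $\pp\in(0,1)^d$ and $f,g\in\BBB_d(\pp)$.
\begin{enumerate}
\item The pmf $f$ is $\Sigma_{cx}$-smallest if and only if $f\in\BBB_d^\Sigma(\pp)$.
\item If $f\in\BBB_d^\Sigma(\pp)$ and $g\preceq_{sm}f$, then $g=f$.
\end{enumerate}
\end{proposition}

\begin{proof}
Put $m=\lfloor p_\bullet\rfloor$ and $\psi(\ii)=(i_\bullet-m)(i_\bullet-m-1)\ge0$. Since $f$ has mean $\pp$, Lemma~\ref{lem:support} shows that $f\in\BBB_d^\Sigma(\pp)$ if and only if $E_f[\psi]=0$.

For Point 1, let $\phi$ be convex and let $\ell$ be the affine function that agrees with $\phi$ at $m$ and $m+1$. Then $\phi\ge\ell$ on the integers, so $E[\phi(I_\bullet)]\ge\ell(p_\bullet)$ on $\BBB_d(\pp)$, with equality on $\BBB_d^\Sigma(\pp)$. Conversely, $\psi$ is a convex function of $i_\bullet$, so a $\Sigma_{cx}$-smallest $f$ satisfies $E_f[\psi]\le E_{f^H}[\psi]=0$.

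For Point 2, fix $\boldsymbol{x}\in\{0,1\}^d$ and let $\chi$ be the indicator function of $\{\boldsymbol{x}\}$. Suppose that $\ii$ exceeds $\ii'$ in $r$ coordinates and $\ii'$ exceeds $\ii$ in $s$ coordinates. If $rs=0$, then $\Delta\phi(\ii,\ii')=0$ for every $\phi$. Otherwise $\Delta\psi(\ii,\ii')=2rs\ge2$ and $\Delta\chi(\ii,\ii')\ge-1$. Hence $\psi+\chi$ is supermodular, and
\begin{equation*}
g(\boldsymbol{x})\le E_g[\psi+\chi]\le E_f[\psi+\chi]=f(\boldsymbol{x}).
\end{equation*}
This holds for every $\boldsymbol{x}$, and both pmfs have total mass one, so $g=f$.
\end{proof}

The proof of Lemma~\ref{lem:support} shows that it is enough to test singletons $\Lambda$ in Definition~\ref{def:ctm}. Together with Point 1, this is Theorem 4.1 of \cite{CMMS}. Point 2 gives their Theorem 5.1: distinct members of $\BBB_d^\Sigma(\pp)$ are incomparable under $\preceq_{sm}$, and any other pmf in $\BBB_d(\pp)$ either lies above a given member or is incomparable with it.

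\begin{thebibliography}{99}

\bibitem{AHM}
Nima Anari, Alireza Haqi, and Eric Ma, \emph{On rounding on the hypersimplex}, arXiv preprint, arXiv:2606.00996 (2026).

\bibitem{BRVY}
Carole Bernard, Ludger R\"uschendorf, Steven Vanduffel, and Jing Yao, \emph{How robust is the value-at-risk of credit risk portfolios?}, The European Journal of Finance \textbf{23} (2017), no.~6, 507--534.

\bibitem{BBL}
Julius Borcea, Petter Br\"and\'en, and Thomas Liggett, \emph{Negative dependence and the geometry of polynomials}, Journal of the American Mathematical Society \textbf{22} (2009), no.~2, 521--567.

\bibitem{Branden}
Petter Br\"and\'en, \emph{Hyperbolicity cones of elementary symmetric polynomials are spectrahedral}, Optimization Letters \textbf{8} (2014), 1773--1782; arXiv:1204.2997.

\bibitem{BJ}
Petter Br\"and\'en and Johan Jonasson, \emph{Negative dependence in sampling}, Scandinavian Journal of Statistics \textbf{39} (2012), no.~4, 830--838.

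\bibitem{Brown}
Lawrence~D. Brown, \emph{Fundamentals of Statistical Exponential Families: with Applications in Statistical Decision Theory}, IMS, 1986.

\bibitem{CDL}
Xiang-Hui Chen, Arthur~P. Dempster, and Jun~S. Liu, \emph{Weighted finite population sampling to maximize entropy}, Biometrika \textbf{81} (1994), no.~3, 457--469.

\bibitem{COSW}
Young-Bin Choe, James~G. Oxley, Alan~D. Sokal, and David~G. Wagner, \emph{Homogeneous multivariate polynomials with the half-plane property}, Advances in Applied Mathematics \textbf{32} (2004), 88--187.

\bibitem{CMMS}
H\'el\`ene Cossette, Etienne Marceau, Alessandro Mutti, and Patrizia Semeraro, \emph{Extremal negative dependence and the strongly Rayleigh property}, arXiv preprint, arXiv:2504.17679 (2025).

\bibitem{GQTM}
Anton Grafstr\"om, Lionel Qualit\'e, Yves Till\'e, and Alina Matei, \emph{Size constrained unequal probability sampling with a non-integer sum of inclusion probabilities}, Electronic Journal of Statistics \textbf{6} (2012), 1477--1489.

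\bibitem{GL}
Leonid Gurvits and Jonathan Leake, \emph{Unique minimizers for permanents, mixed discriminants, and log-concave polynomials}, arXiv preprint, arXiv:2609.21083 (2026).

\bibitem{ML}
M.~Marcus and L.~Lopes, \emph{Inequalities for symmetric functions and Hermitian matrices}, Canadian Journal of Mathematics \textbf{9} (1957), 305--312.

\bibitem{Muller}
Alfred M\"uller, \emph{Duality theory and transfers for stochastic order relations}, Stochastic Orders in Reliability and Risk: In Honor of Professor Moshe Shaked, Springer, 2013, pp.~41--57.

\bibitem{Pemantle}
Robin Pemantle, \emph{Towards a theory of negative dependence}, Journal of Mathematical Physics \textbf{41} (2000), no.~3, 1371--1390.

\bibitem{PW}
Giovanni Puccetti and Ruodu Wang, \emph{Extremal dependence concepts}, Statistical Science \textbf{30} (2015), no.~4, 485--517.

\bibitem{Wagner}
David~G. Wagner, \emph{Multivariate stable polynomials: theory and applications}, Bulletin of the American Mathematical Society \textbf{48} (2011), no.~1, 53--84.

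\end{thebibliography}

\end{document}
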